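# A Short Proof of Label Efficient One-vs-All Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick, and Mansour showed that robust single-linkage clustering learns $L$ classes in the unit ball from $L$ labels, provided that a linear one-vs-all classifier is consistent and the density is bounded above and below on the classes. We give a short proof of this theorem, for the same algorithm and within the same unlabeled sample bound. The part of the ball that contains no data is convex, and its gauge yields a single Lipschitz function that controls the projected density from both sides. The theorem then follows by comparing this function with constants. The only result we import is the Vapnik–Chervonenkis bound, which we apply once.

## 1 Introduction

**Motivation:** A consistent one-vs-all classifier restricts where unlabeled data can lie, and a learner can use this to save labels. Balcan, Dick, and Mansour [1] develop this idea for three kinds of output code. Our subject is the theorem they introduce as their main result, Theorem 4 of the arXiv version, on one-vs-all classification in the unit ball. The classes may touch. Even so, their algorithm reaches error $\epsilon$ from at most $L$ labels and
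$$\tilde O\Big(\big(c_{\rm ub}^4\,d\,/\,(\epsilon^2c_{\rm lb}^2b_{\min}^2)\big)^d\Big)\tag{1}$$
unlabeled points. Here $c_{\rm lb}$ and $c_{\rm ub}$ bound the density, and $b_{\min}$ is a lower bound on the distance from the origin to the separators.

**Overview:** The original proof defines a five-part clusterability condition and proves a general lemma deriving four graph properties from it. To verify the condition, it inverts two density bounds for each class, builds a separating set out of annuli, and finds a radius by Taylor expansion of the inverses. A second concentration argument, over all $2^L$ unions of high-density regions, handles the queries.

We need none of these steps. Three observations replace them.

1. The density bounds for all classes are expressed by one Lipschitz function $u$. It is large at every point the algorithm keeps and zero on the class boundaries, so no edge joins two classes.
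2. Where $u$ is large, the nearest cluster is a locally constant function of the test point. This gives connectivity and correct prediction on new points together.
3. The sampling error on a class is at most proportional to its area on the sphere. The areas sum to at most one, so no union bound over classes is needed.

**Our results:** Theorem 1 recovers the theorem of [1] with explicit parameters. Two details of the statement printed there need comment.

- The proof in [1] chooses its radius in the limit $\epsilon\to0$, although the statement does not mention that $\epsilon$ is small. For the unchanged algorithm we prove the error bound for every $\epsilon$, and the label bound for all sufficiently small $\epsilon$. The Appendix shows that the label bound needs such a restriction. If one threshold is divided by 3, our proof gives both bounds for every $\epsilon$.
- The connection radius is printed as $\Omega(\epsilon c_{\rm lb}/(c_{\rm ub}^2b_{\min}))$. The proof in [1] derives $\Omega(\epsilon c_{\rm lb}b_{\min}/c_{\rm ub}^2)$, and so do we. For a fixed problem both mean $\Omega(\epsilon)$. The printed form cannot hold with an absolute constant: $b_{\min}$ may be lowered at will, and a very large radius merges all clusters.

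## 2 Related Work

The setting, the algorithm, and the idea that projection creates low-density gaps between classes are due to [1]. So are the polar-coordinate calculation in Lemma 1(a) and the plan of finding one high-density region per class. Their analysis adapts that of Chaudhuri and Dasgupta [2]. We know of no other proof of their theorem.

The clustering step is a form of DBSCAN, which Sriperumbudur and Steinwart [7] analyze through kernel density estimation. Wang, Lu, and Rinaldo [9] identify its clusters with the components of a union of balls, and our local constancy argument is a version of that observation. They also use smoothness to turn a gap in density into a gap in distance, as do Eldridge, Belkin, and Wang [3]. Those arguments assume that the density itself is Hölder or Lipschitz. Here it may be discontinuous, and its level sets may have infinitely many components, so we apply the idea to an envelope of the density. Rigollet [6] studies level sets as a tool for semi-supervised classification.

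## 3 Preliminaries

Unlabeled points $x_1,\dots,x_n$ are drawn independently from a density $p$ on the unit ball of $\mathbb R^d$. The learner may ask for the class of any of them. The error of a classifier is the probability that it mislabels a fresh point.

Let $\omega_d$ be the volume of the unit ball and $s_d=d\omega_d$ the area of the unit sphere. Let $\mu$ be the uniform probability measure on the sphere and $\theta$ the angular distance. A *cap* is an open or closed ball for $\theta$. We write $B(v,r)$ for the closed cap of radius $r$ about $v$, and $V^d(r)$ for its $\mu$-measure.

Let $Q$ be the law of $x/\|x\|$ for $x\sim p$, let $q$ be its density with respect to $\mu$, and let $\hat Q$ be the empirical measure of the projected sample. Caps are cut out by half-spaces, so their VC dimension is at most $d+1$. We use the following standard bound [8, 5]; see [4, Theorem 2.12] for this form.

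**VC bound.** *There is an absolute constant $c_0$ such that, if $n\ge c_0(d+\ln\frac1\delta)/\gamma^2$, then with probability at least $1-\delta$ every cap $B$ satisfies $|\hat Q(B)-Q(B)|\le\gamma$.*

## 4 One-Versus-All on the Unit Ball

We make the same assumptions as [1].

**Assumption 1.** The classes are the pairwise disjoint sets $K_i=\{x:\|x\|\le1,\ w_i^\top x>b_i\}$ for $i=1,\dots,L$, where $\|w_i\|=1$ and $b_i\ge b_{\min}>0$.

**Assumption 2.** We have $0<c_{\rm lb}\le p\le c_{\rm ub}$ on $K=\bigcup_iK_i$, and $p=0$ elsewhere.

Put $\kappa=c_{\rm lb}/c_{\rm ub}\le1$. The algorithm below has a level parameter $\lambda$. With $\lambda=\epsilon$ it is exactly Algorithm 3 of [1].

> **Algorithm 1 (robust single-linkage learning).**
> **Input:** a sample, a radius $r_c$, a target error $\epsilon$, and a level $\lambda$.
>
> 1. Set $r=r_c/2$ and $\tau=\kappa\lambda V^d(r)/2$, and project the sample to the sphere.
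> 2. Call a projected sample point $z$ *active* if $\hat Q(B(z,r))\ge\tau$.
> 3. Join active points at angle less than $r_c$. The connected components are the *clusters*.
> 4. Query one label per cluster, largest first, stopping once the unqueried clusters hold at most $\epsilon n/4$ points.
> 5. Give a test point $x$ the label of the cluster nearest to $x/\|x\|$ (any label if that cluster was not queried).

The empty part of the ball is a convex body. Its gauge, or reciprocal radius, in the direction of a unit vector $v$ is
$$M(v)=\max\Big\{1,\ \frac{w_1^\top v}{b_1},\ \dots,\ \frac{w_L^\top v}{b_L}\Big\}.$$
Define
$$u(v)=H\big(1-M(v)^{-d}\big),\qquad H=c_{\rm ub}\,\omega_d,\qquad \Lambda=dH/b_{\min}.$$
The set $\{u>0\}$ is the disjoint union of the open caps $C_i=\{v:w_i^\top v>b_i\}$. Since $b_i>0$, class $i$ projects into $C_i$. On $C_i$ we have $M(v)=w_i^\top v/b_i$, so for $t>0$ the set $C_i\cap\{u\ge t\}$ is a cap or is empty.

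**Lemma 1.** *(a) $\kappa u\le q\le u$. (b) $|u(v)-u(v')|\le\Lambda\,\theta(v,v')$.*

*Proof.* For $0<s\le1$, the point $sv$ lies in $K$ exactly when $s>1/M(v)$. Polar coordinates give
$$q(v)=d\omega_d\int_{1/M(v)}^1p(sv)\,s^{d-1}\,ds,$$
and (a) follows from the bounds on $p$. For (b), each term in the maximum defining $M$ is $1/b_{\min}$-Lipschitz, hence so is $M$. The map $t\mapsto t^{-d}$ is $d$-Lipschitz on $[1,\infty)$. ∎

The sets $\{0<u<t\}$ decrease to the empty set as $t\downarrow0$. We can therefore fix $\epsilon_0>0$ with $\mu(0<u<\epsilon_0)\le1/4$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\lambda\le\epsilon<1$ and $0<\delta<1$. Run Algorithm 1 with*
$$r_c=\frac{\lambda\,c_{\rm lb}\,b_{\min}}{8\,s_d\,c_{\rm ub}^2}\qquad\text{and}\qquad n\ge c_0\Big(d+\ln\frac1\delta\Big)\Big(\frac{2\pi}{r_c}\Big)^{2d}.$$
*With probability at least $1-\delta$, both of the following hold:*

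1. *The output has error at most $\epsilon$.*
2. *If $\epsilon\le\epsilon_0$ or $\lambda\le\epsilon/3$, at most $L$ labels are queried.*

Since $s_d\to0$ as $d\to\infty$, both $s_d$ and $d(48\pi s_d)^{2d}$ are bounded by absolute constants. So for $\lambda=\epsilon$, and also for $\lambda=\epsilon/3$, the radius and the required sample size satisfy
$$r_c=\Omega\Big(\frac{\epsilon\,c_{\rm lb}b_{\min}}{c_{\rm ub}^2}\Big),\qquad n=O\bigg(\Big(\frac{c_{\rm ub}^4}{\epsilon^2c_{\rm lb}^2b_{\min}^2}\Big)^d\ln\frac e\delta\bigg).$$
This is within (1), and the case $\lambda=\epsilon$ gives Theorem 4 of [1].

*Proof.* Write $\eta=\kappa\lambda/16$ and $V=V^d(r)$. The parameters satisfy $\Lambda r=\eta$ and $\tau=8\eta V$.

We first check the sample size. We have $H\ge\int q\,d\mu=1$ and $b_{\min}<1$, so $\Lambda\ge1$ and $r\le\eta<1$. For $d\ge2$, concavity gives $\sin(rt/\pi)\ge(r/\pi)\sin t$ on $[0,\pi]$, and hence
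$$V=\frac{\int_0^r\sin^{d-2}t\,dt}{\int_0^\pi\sin^{d-2}t\,dt}\ge\Big(\frac r\pi\Big)^{d-1}.$$
For $d=1$ we have $V=1/2$. In either case $\eta V\ge(r/\pi)^d$, so by the VC bound, with probability at least $1-\delta$,
$$|\hat Q(B)-Q(B)|\le\eta V\quad\text{for every cap }B.\tag{2}$$
Assume (2) from now on. If $B$ is a cap of radius $r$ about $v$, then $|u-u(v)|\le\eta$ on $B$ by Lemma 1(b). Lemma 1(a) and (2) give
$$\kappa u(v)-2\eta\ \le\ \hat Q(B)/V\ \le\ u(v)+2\eta.\tag{3}$$

*Each cluster lies in one class.* If $z$ is active, then $u(z)\ge6\eta$ by (3), so $u\ge4\eta>0$ on $B(z,2r)$. This cap is connected, so it lies in just one of the disjoint open sets $C_i$. It contains all neighbors of $z$, so no edge joins two classes.

*Each core has one nearest cluster.* Define the *core* $A_i=C_i\cap\{\kappa u\ge11\eta\}$, which is a cap or is empty. Let $v\in A_i$. By (3), some sample point lies at angle less than $r$ from $v$. Every such point $z$ has $\kappa u(z)\ge10\eta$, so it is active by (3). Any two such points are adjacent. Thus exactly one cluster comes within angle less than $r$ of $v$, and it is the nearest one.

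That cluster is also at angle less than $r$ from all points close enough to $v$. The nearest cluster is therefore locally constant on the connected set $A_i$, and so it is constant. Call it $\hat A_i$. It contains every sample point in $A_i$. For $v$ and $z$ as above, $B(z,2r)$ contains $v$ and so lies in $C_i$. Hence, whenever $A_i$ is nonempty, $\hat A_i$ has label $i$ and $V\le\mu(C_i)$.

*Counting errors and labels.* Applying (2) to the nonempty cores gives
$$\sum_i|\hat Q(A_i)-Q(A_i)|\ \le\ \eta\sum_i\mu(C_i)\ \le\ \frac\lambda{16}.\tag{4}$$
The complement of the cores is $R=\{u<11\lambda/16\}$. Since $q\le u$,
$$Q(R)\le\frac{11\lambda}{16}\,m,\qquad\text{where } m=\mu(0<u<\lambda)\le1.$$
Let $U$ be the union of the cores whose clusters are not queried. The stopping rule gives $\hat Q(U)\le\epsilon/4$. A test point is labeled correctly unless it projects into $R\cup U$, so by (4) the error is at most
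$$Q(R)+Q(U)\le\frac{11\lambda}{16}+\frac\epsilon4+\frac\lambda{16}\le\epsilon.$$

Finally, (4) gives $\hat Q(R)\le(11m+1)\lambda/16$. This is at most $\epsilon/4$ if $\lambda\le\epsilon/3$. It is also at most $\epsilon/4$ if $\epsilon\le\epsilon_0$, since then $m\le1/4$. In either case the clusters $\hat A_i$, of which there are at most $L$, leave out at most $\epsilon n/4$ sample points. The $L$ largest clusters leave out no more, so the algorithm stops within $L$ queries. ∎

## 5 Extension to Smaller Samples

This section is not needed for Theorem 1. It shows that a sharper sampling bound can be substituted into the same proof.

**Theorem 2.** *For $d\ge2$, with $H$, $\eta$, and $V$ as above, the conclusions of Theorem 1 hold whenever*
$$n\ge\frac{c_1H}{\eta^2V}\Big(d\ln\frac1{HV}+\ln\frac1\delta\Big),$$
*where $c_1$ is an absolute constant.*

For $\lambda\in\{\epsilon,\epsilon/3\}$ and the other parameters fixed, this lowers the dependence on $\epsilon$ from $\epsilon^{-2d}$ to $\tilde O(\epsilon^{-(d+1)})$.

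*Proof.* We use the relative approximation bound of Li, Long, and Srinivasan [5], in the form of [4, Theorem 2.11]. For $\alpha,\beta\in(0,1/2]$ and $n\ge c_1(d\ln\frac1\beta+\ln\frac1\delta)/(\alpha^2\beta)$, with probability at least $1-\delta$ every cap satisfies $|\hat Q(B)-Q(B)|\le\alpha\max\{Q(B),\beta\}$.

Take $\alpha=\eta/H$ and $\beta=HV$. A cap of radius $r$ lies in a lune of angle $2r$, so $V\le r/\pi$, and both parameters are at most $\eta\le1/16$. Since $Q(B)\le H\mu(B)$, we obtain
$$|\hat Q(B)-Q(B)|\le\eta\max\{\mu(B),V\}.$$
This implies (3) and (4), which were the only uses of (2). ∎

## 6 Conclusion and Discussion

The guarantee of [1] rests on one geometric fact: the projected density is comparable to a Lipschitz function whose positive level sets have at most one component in each class. Once that function is written down, the algorithm can be analyzed directly, without a general theory of clusterability. We have not revisited the separate results of [1] on error correcting codes, boundary features, or the agnostic setting. The unlabeled sample size remains exponential in the dimension.

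## Appendix for the Range of $\epsilon$

The proofs above do not use this appendix. It shows that, when $\lambda=\epsilon$, no choice of radius gives both guarantees for all $\epsilon$.

**Proposition 1.** *Let $d=2$ and $\lambda=\epsilon=1/4$. There is a problem satisfying Assumptions 1 and 2 such that, for every fixed $r_c>0$, with probability tending to 1 as $n\to\infty$, Algorithm 1 either has error greater than $\epsilon$ or makes more than $L$ queries.*

*Proof.* We construct two heavy classes that a large radius merges, and many light classes that a small radius breaks apart. Asymptotic notation refers to a parameter $t\to0$, which we fix at a small value before letting $n\to\infty$.

Choose $c_{\rm lb}$ and $c_{\rm ub}$ so that $\kappa=1/100$ and $H=0.45\epsilon/\sin^2t$, and put $\rho=t^{7/6}$. If $C_i$ is an arc of half-width $a$, then at angle $s$ from its center
$$u=H\,\frac{\sin^2a-\sin^2s}{\cos^2s}.\tag{5}$$

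Reserve an arc of length $\sqrt t$, and pack the rest of the circle with as many *light* arcs of half-width $t$ as fit. On these, $u$ has maximum $0.45\epsilon$, mean $(0.3+o(1))\epsilon$, and slope $O(1/t)$. In each light arc mark $O(t^{-1/12})$ disjoint *notches* of length $4\rho$, including one at each end, so that the gaps between notches have length at most $t^{13/12}$. The notches and their $\rho$-neighborhoods have total length $O(t^{1/12})$.

Set $p=c_{\rm lb}$ at points of $K$ that project into a notch, and $p=c_{\rm ub}$ on the rest of $K$. Then $q=\kappa u$ on the notches and $q=u$ elsewhere. The light classes have total mass $0.3\epsilon+o(1)$.

In the reserved arc place two touching *heavy* arcs of half-width $T$, with $T$ chosen to make the total mass 1. Each has mass greater than $0.4$. By (5), $HT^3=\Theta(1)$, so $T=\Theta(t^{2/3})$ and the two arcs fit. There are $L=O(1/t)$ classes in all.

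By the VC bound, the statements below about the sample hold with probability tending to 1.

*Case $r\ge\rho$.* By (5), $u=\Omega(HTy)$ at a point of a heavy arc whose distance to the nearer endpoint is $y$. Consider a cap of radius $r$ centered in a heavy arc. If $r\le2T$, it contains a subarc of length $r$, so its mass is $\Omega(HTr^2)=\Omega(t^{-1/6}r)$. If $r>2T$, its mass exceeds $0.4$. Either way its mass is more than $2\tau$.

So all heavy sample points are active. They become dense in the two touching arcs, so they belong to one cluster, which is the nearest cluster throughout both arcs. That cluster receives a single label, and the error exceeds $0.4>\epsilon$.

*Case $r<\rho$.* A cap of radius $r$ centered in the middle half of a notch has mass at most $0.45\kappa\epsilon V^d(r)=0.9\tau$. These middle halves therefore contain no active point. They have length $2\rho>r_c$, so no edge crosses them.

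Call a point of a light arc *good* if $u\ge\kappa\epsilon$ there and it is farther than $\rho$ from every notch. The good points have mass at least $0.29\epsilon-o(1)$. A cap of radius $r$ about a good point has mass at least $(\kappa\epsilon-O(t^{1/6}))V^d(r)>1.5\tau$, so all good sample points are active.

The good points of any one cluster lie in a single gap between notches, which has mass $O(t^{13/12})$. Any $L$ clusters thus contain only $O(t^{1/12})\,n$ good sample points. After $L$ queries, more than $0.28\,\epsilon n>\epsilon n/4$ points remain in unqueried clusters, and the algorithm queries again. ∎
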